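\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Jone}{\mathcal{J}^{\mathrm{one}}}
\newcommand{\Jmax}{\mathcal{J}^{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{On the price of a single round in local differential privacy:\\ periodic staircase mechanisms and sphere packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The $\alpha$-locally private mechanisms that maximize Fisher information depend on the unknown parameter, so using them takes two rounds of communication. We study what a single round can achieve for the mean of a $d$-dimensional Gaussian distribution. For every $\alpha$, the asymptotic minimax risk over large cubes is given by a variational problem over periodic staircase mechanisms. Its value $\Jone$ is always strictly smaller than the pointwise maximal Fisher information.

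For $d=1$ and all sufficiently small $\alpha$ we solve this problem exactly. The unique solution is the sliding window of Amorino and Gloter, applied to the data modulo a period close to $6.29$ standard deviations. It is asymmetric however small $\alpha$ is, and as $\alpha\to0$ a single round costs a factor $2.134\ldots$ in variance. In every dimension we prove that, as $\alpha\to\infty$,
\[
d-\Jone=\eps\Big(2\log\tfrac1\eps+d\log\log\tfrac1\eps-2\log\Gamma(\tfrac d2)+\frac{2}{\Delta_d}+o(1)\Big),
\qquad \eps=\Big(\frac{d}{2(e^\alpha-1)}\Big)^{\frac{2}{d+2}},
\]
where $\Delta_d$ is the optimal sphere packing density of $\R^d$. Reducing the data modulo a lattice and sliding a ball is optimal to this order if and only if the lattice is a densest packing.
\\[1ex]
\textit{Keywords: local differential privacy, non-interactive protocols, Fisher information, staircase mechanism, crystallization, sphere packing}
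\\[1ex]
\textit{MSC2020 subject classifications: Primary 62F12, 62C20; secondary 52C17, 68P27}
\end{abstract}

\tableofcontents

\section{Introduction}

Much of the data available to statisticians is collected directly from individuals who have no reason to trust the collector. Differential privacy \cite{DMNS} offers them a formal guarantee. In its local version, each person randomizes his or her own record before sending it, and a parameter $\alpha>0$ bounds how much the message can reveal. Small values of $\alpha$ give strong protection, and the constraint disappears as $\alpha\to\infty$.

The statistical cost of this protection was first understood up to constants \cite{DJW,DRuan}. Exact constants came with the work of Steinberger \cite{St}: for a scalar parameter, the smallest asymptotic variance is the inverse of the largest Fisher information that a private mechanism can retain. Kalinin and Steinberger \cite{KS} found the maximizer for a Gaussian mean when $\alpha\le1.04$. It applies randomized response to the sign of $X-\theta$. In general the maximum is attained by a staircase mechanism, as shown by Kairouz, Oh and Viswanath \cite{KOV} on finite alphabets and by Amorino and Gloter \cite{AG1} on continuous ones. For binary testing on a finite alphabet, Ghazi, Nasser, Calmon and Issa \cite{GNCI} showed that it suffices to quantize the likelihood ratio and apply randomized response.

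These optimal mechanisms require knowledge of the distribution of the data. The efficient procedures of \cite{St,KS} therefore question a first group of users, compute a rough estimate, and only then question the others. This is impossible when the mechanism has to be fixed before the collection starts.

Amorino and Gloter \cite{AG2}, whose main concern is the non-interactive setting, recently introduced a family of asymmetric mechanisms that make no reference to the model. The output is drawn from a base measure $\nu$, with an extra weight $e^\alpha$ on a window of mass $c$ that slides with the private value. They prove that these mechanisms recover the full Fisher information as $\alpha\to\infty$, they test them on the Gaussian location model, and they remark that the construction is simplest on a torus. Their analysis takes place at one parameter value, and for fixed $(\nu,c)$ the information vanishes as the mean moves away. This leaves a basic question open: \emph{which mechanism is best when the mean is really unknown and only one round is allowed, and what variance does it give?}

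One-round protocols for a Gaussian mean, with error bounds that are sharp up to constant or logarithmic factors, can be found in \cite{JKMW,DRog}; see also the lower bounds of \cite{GRS}. Periodic encodings were used for this purpose by Joseph, Kulkarni, Mao and Wu \cite{JKMW} and, under communication constraints, by Cai and Wei \cite{CW}. Kipnis and Duchi \cite{KD} showed, under conditions on the encoders, that non-adaptive one-bit schemes cannot match adaptive ones at all parameter values. None of these works identifies the optimal one-round constant or mechanism.

We show that the torus is the right place to look. For every $d$ and $\alpha$, the one-round minimax constant is the value of an optimization problem over periodic subsets of $\R^d$ (Theorem~\ref{t:minimax}), and some information is always lost relative to the pointwise optimum (Proposition~\ref{p:gap}). The periodic sets in this problem may have arbitrarily large and complicated cells. Our two main results say that simple crystals are optimal. In dimension one and for all small $\alpha$, the unique optimal set has one interval per period, so the torus mechanism of \cite{AG2} is exactly optimal (Theorem~\ref{t:high}). In any dimension, as $\alpha\to\infty$, small balls centered at the points of a densest sphere packing are asymptotically optimal, and the packing density appears in the expansion of the minimax constant (Theorem~\ref{t:low}).

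Two ideas are borrowed from elsewhere. The proof of Theorem~\ref{t:high} uses ground states in the sense of Aubry and Le Daeron \cite{AL}. Periodicity of ground states is known for related chains \cite{GLL,BKN}; our interaction is Gaussian and nonlinear, and we give a direct argument. The proof of Theorem~\ref{t:low} reads the Fisher information as a Bayes risk through Brown's identity \cite{Br}. The logarithmic cost of estimating a normal mean very well at one point, which produces our leading term, goes back to Bickel \cite{Bi}.

We do not identify the exact optimizer for the remaining values of $\alpha$, or for $d\ge2$. The threshold in Theorem~\ref{t:high} comes from a compactness argument and is not explicit.

Section~\ref{s:form} sets up the problem. Section~\ref{s:main} states the results, treating high privacy in Section~\ref{ss:high}, low privacy in Section~\ref{ss:low} and the estimator in Section~\ref{ss:impl}. All proofs are in Section~\ref{s:proofs}.

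\section{Problem formulation}\label{s:form}

Let $X_1,\dots,X_n$ be independent with law $\mathcal N(\theta,I_d)$. We write $\varphi$ for the standard Gaussian density on $\R^d$, and $\varphi(s)$ for its value on the sphere of radius $s\ge0$.

A Markov kernel $Q$ from $\R^d$ to a standard Borel space is an \emph{$\alpha$-private mechanism} if $Q(A\mid x)\le e^\alpha Q(A\mid x')$ for all $A,x,x'$. In a \emph{one-round protocol}, user $i$ releases $Z_i\sim Q_i(\cdot\mid X_i)$, independently of the other users. The $\alpha$-private mechanisms $Q_i$ may differ from user to user and may depend on public randomness independent of the data. The minimax risk is
\[
\mathcal R_{n,M}:=\inf_{(Q_i),\,\widehat\theta}\ \sup_{\theta\in[-M,M]^d}\E_\theta|\widehat\theta-\theta|^2 .
\]
We let $n\to\infty$ and then $M\to\infty$. The second limit expresses that the mean is not known in advance to within a few standard deviations.

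\subsection{Periodic staircase mechanisms}

As in \cite{AG1,AG2}, let $B$ be the set of measurable functions $r:\R^d\to[1,e^\alpha]$, which we call \emph{profiles}. A \emph{staircase} profile has the form $1+(e^\alpha-1)\ind_F$. Given an $\alpha$-private $Q$, take jointly measurable densities with respect to $Q(\cdot\mid0)$ and divide them by their essential infimum in $x$. This gives, for almost every $x$,
\begin{equation}\label{e:rep}
Q(dz\mid x)=r_z(x)\,\mu(dz),\qquad r_z\in B,
\end{equation}
where $\mu$ has total mass in $[e^{-\alpha},1]$. Following \cite{AG2}, we call $Q$ \emph{symmetric} if it has such a representation in which the image of $\mu$ under $z\mapsto r_z$ is invariant under $T(r)=e^\alpha+1-r$.

A function is \emph{periodic} if it is invariant under some lattice $\Lambda$ of full rank, and $\av{\cdot}$ denotes its mean value. A $\Lambda$-periodic profile $r$ defines the $\alpha$-private mechanism
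\begin{equation}\label{e:Qr}
Q_r(dz\mid x)=\frac{r(x-z)}{\av r}\,dz,\qquad z\in\R^d/\Lambda,
\end{equation}
where $dz$ is the uniform probability on the torus.

\begin{df}
Let $\mathcal C\subset\R^d$ be a discrete periodic set, and let $h$ be at most half its minimal distance. The sliding ball with centers $\mathcal C$ and radius $h$ is the staircase profile whose set $F$ is the union of the balls of radius $h$ centered at the points of $\mathcal C$. When $d=1$, $\mathcal C=P\Z$ and $2h=cP$, we call it the sliding window with period $P$ and mass $c$.
\end{df}

For a sliding window, \eqref{e:Qr} is the torus mechanism described in \cite{AG2} after Proposition~3, applied to $x/P$ modulo $1$. A related mechanism on an interval appears in \cite{Li}.

\subsection{Fisher information in the Gaussian model}

Under \eqref{e:rep}, the output has $\mu$-density $u_z(\theta)$, where $u_z=\varphi*r_z$. Its Fisher information matrix $\mathcal I_\theta(Q)$ therefore satisfies
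\begin{equation}\label{e:fisher}
\tr\mathcal I_\theta(Q)=\int\frac{|\nabla u_z(\theta)|^2}{u_z(\theta)}\,\mu(dz),
\qquad\text{while}\qquad \int u_z(\theta)\,\mu(dz)=1 .
\end{equation}
The pointwise optimum $\Jmax:=\sup_Q\tr\mathcal I_\theta(Q)$ does not depend on $\theta$, although the maximizers do. For the mechanism $Q_r$, the information itself does not depend on $\theta$, and its trace is
\[
J(r):=\frac{\av{|\nabla u|^2/u}}{\av u},\qquad u=\varphi*r .
\]
The subject of this paper is the optimization problem
\begin{equation}\label{e:opt}
\Jone:=\sup\{J(r):\ r\in B\text{ periodic}\}.
\end{equation}
We omit $d$ and $\alpha$ from the notation. Clearly $0<\Jone\le\Jmax\le d$.

\section{Main results}\label{s:main}

We first show that \eqref{e:opt} governs all one-round protocols, periodic or not.

\begin{thm}\label{t:minimax}
For every $d\ge1$ and $\alpha>0$,
\[
\lim_{M\to\infty}\liminf_{n\to\infty}n\mathcal R_{n,M}
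=\lim_{M\to\infty}\limsup_{n\to\infty}n\mathcal R_{n,M}=\frac{d^2}{\Jone}.
\]
\end{thm}

\begin{prop}\label{p:gap}
For every $d\ge1$ and $\alpha>0$, we have $\Jone<\Jmax$.
\end{prop}

In particular, the efficiency bound of \cite{St} cannot be reached in one round for all values of a Gaussian mean, at any privacy level. We now determine the loss in the two extreme regimes.

\subsection{High privacy: the sliding window is exactly optimal}\label{ss:high}

\begin{thm}\label{t:high}
Let $d=1$. There is $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$.
\begin{enumerate}
\item The supremum \eqref{e:opt} is attained by exactly one profile, up to translations and null sets. This profile is a sliding window, with some period $P_\alpha$ and mass $c_\alpha$.
\item We have $c_\alpha<1/2$. If all users are restricted to symmetric mechanisms, the limits in Theorem~\ref{t:minimax} are strictly larger than $1/\Jone$.
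\item As $\alpha\to0$, we have $c_\alpha\to1/2$, $P_\alpha\to2\pi/\omega_*=6.29\ldots$ and $\Jone\sim j_0\,\alpha^2/4$, where
\begin{equation}\label{e:j0}
j_0=\max_{\omega>0}\ \frac{8\omega^2}{\pi^2}\sum_{k=1,3,5,\dots}e^{-k^2\omega^2}=0.2982\ldots
\end{equation}
and $\omega_*$ is the unique maximizer.
\end{enumerate}
\end{thm}

For $\alpha\le\alpha_0$, the minimax constant is thus obtained by maximizing an explicit integral over the two real numbers $P$ and $c$.

\begin{rem}
By \cite[Theorems 1 and 2]{KS}, $\Jmax=\frac2\pi\tanh^2(\alpha/2)$ for $\alpha\le1.04$, and two rounds give the asymptotic variance $1/\Jmax$. As $\alpha\to0$, a single round therefore needs
\[
\frac{\Jmax}{\Jone}\longrightarrow\frac{2}{\pi j_0}=2.134\ldots
\]
times as many users. The role of symmetry also changes. At a known parameter value the symmetric two-point mechanism is exactly optimal for small $\alpha$, whereas in one round no symmetric mechanism is.
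\end{rem}

\subsection{Low privacy: sphere packing}\label{ss:low}

The \emph{packing density} $\Delta(\mathcal C)$ of a discrete periodic set is the fraction of space covered by the balls centered at its points whose diameter is its minimal distance. The supremum $\Delta_d$ of $\Delta(\mathcal C)$ is the optimal density of all sphere packings of $\R^d$; see \cite{CE}. For large $\alpha$, set
\begin{equation}\label{e:scales}
\kappa=\frac1{e^\alpha-1},\qquad
\eps=\Big(\frac{d\kappa}{2}\Big)^{\frac2{d+2}},\qquad
\rho^2=2\log\frac1\eps+d\log\log\frac1\eps-2\log\Gamma\Big(\frac d2\Big).
\end{equation}

\begin{thm}\label{t:low}
Fix $d\ge1$ and let $\alpha\to\infty$.
\begin{enumerate}
\item We have
\begin{equation}\label{e:low}
d-\Jone=\eps\Big(\rho^2+\frac2{\Delta_d}+o(1)\Big).
\end{equation}
\item Fix a discrete periodic set $\mathcal C$ and dilate it to minimal distance $2\rho+2$. The sliding ball $r$ with these centers and radius $\rho\sqrt\eps$ satisfies
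\begin{equation}\label{e:lowC}
d-J(r)=\eps\Big(\rho^2+\frac2{\Delta(\mathcal C)}+o(1)\Big).
\end{equation}
\item If $\mathcal C$ is a lattice, the infimum of $d-J(r)$ over all dilations and all radii also has the expansion \eqref{e:lowC}.
\end{enumerate}
\end{thm}

\begin{rem}
The sliding balls of a lattice reach \eqref{e:low} if and only if the lattice is a densest sphere packing. The expansion is fully explicit in five dimensions \cite{FT,Ha,Vi,CKMRV}:
\[
\begin{array}{c|ccccc}
d&1&2&3&8&24\\\hline
\text{optimal lattice}&\Z&\text{hexagonal}&\text{face-centered cubic}&E_8&\text{Leech}\\
\Delta_d&1&\pi/\sqrt{12}&\pi/\sqrt{18}&\pi^4/384&\pi^{12}/12!
\end{array}
\]
Conversely, \eqref{e:low} recovers $\Delta_d$ from the minimax constants. Finding the exact one-round risk in dimension $d$ at all privacy levels would therefore determine the optimal packing density of $\R^d$.
\end{rem}

\begin{rem}
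The leading term of \eqref{e:low} has order $\alpha e^{-2\alpha/(d+2)}$, and the factor $\alpha$ is due to the single round. Indeed, put $\lceil ke^{-|m|}\rceil$ equally spaced points in each interval $[m,m+1)$, $|m|\le\log k$, and let $\mathcal G$ be the $d$-fold product of this grid. At $\theta=0$ we have $\E\operatorname{dist}(X,\mathcal G)^2\le Ck^{-2}$ and $\sum_{t\in\mathcal G}(1+|t|^2)\le Ck^d$. Randomized response on the nearest grid point gives an output with $\E|X-Z|^2\le C(k^{-2}+k^de^{-\alpha})$. Since $d-\tr\mathcal I_0=\E|X-\E[X\mid Z]|^2$, the choice $k=e^{\alpha/(d+2)}$ yields $d-\Jmax=O(e^{-2\alpha/(d+2)})$.
\end{rem}

\subsection{The protocol and the estimator}\label{ss:impl}

Fix a periodic profile $r$ with $J(r)>0$, and let $n_1=\lceil n^{3/4}\rceil$. The mechanism $Q_r$ only identifies $\theta$ modulo a lattice, so a small group of users is set aside to remove the ambiguity.

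The first $n_1$ users are divided evenly among the coordinates. Each applies binary randomized response to the sign of the assigned coordinate. The analyst debiases the frequencies, truncates them to $[\Phi(-M),\Phi(M)]$ and applies $\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. This gives an estimator $\widetilde\theta$ with
\begin{equation}\label{e:pilot}
\sup_{\theta\in[-M,M]^d}\E_\theta|\widetilde\theta-\theta|^4\le C_M\,n_1^{-2}.
\end{equation}
Each other user draws a uniform signed permutation matrix $O_i$ and releases it together with $Z_i\sim Q_r(\cdot\mid O_iX_i)$. The score of this message is $t_\theta(O,z)=O^\top\nabla\log u(O\theta-z)$, and the final estimator is
\begin{equation}\label{e:onestep}
\widehat\theta=\widetilde\theta+\frac{d}{(n-n_1)J(r)}\sum_{i>n_1}t_{\widetilde\theta}(O_i,Z_i).
\end{equation}
Only the analyst uses $\widetilde\theta$, so all messages can be sent at the same time.

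\section{Proofs}\label{s:proofs}

In Sections~\ref{ss:p1} and~\ref{ss:p2}, constants $C$ depend only on $d$ and $\alpha$.

\subsection{Proof of Theorem~\ref{t:minimax}}\label{ss:p1}

\begin{proof}
\textbf{Lower bound.} For $r\in B$, put $e_r=|\nabla u|^2/u-\Jone u$. Since $u\ge1$ and $u,\nabla u$ are bounded, we have $|e_r|\le C$ and
\begin{equation}\label{e:local}
|e_r(x)-e_{\tilde r}(x)|\le Ce^{-a}\quad\text{whenever $r=\tilde r$ within distance $a$ of $x$.}
\end{equation}
Let $K$ be a cube of side $\ell\ge1$, and let $\tilde r$ be the periodic extension of $r|_K$. By \eqref{e:opt}, $\int_Ke_{\tilde r}\le0$. Hence \eqref{e:local} gives $\int_Ke_r\le C\ell^{d-1}$ for every $r\in B$.

Take the prior $\pi_M(\theta)=M^{-d}\prod_l\cos^2(\pi\theta_l/2M)$ on $[-M,M]^d$. It is bounded by $M^{-d}$ and is $CM^{-d-1}$-Lipschitz. Tile its support with $O(M^{d/2})$ cubes of side $\sqrt M$, and on each cube replace $\pi_M$ by its value at the center. This yields $\int e_r\pi_M\le CM^{-1/2}$. By \eqref{e:fisher}, every $\alpha$-private $Q$ satisfies
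\begin{equation}\label{e:avinfo}
\int\tr\mathcal I_\theta(Q)\,\pi_M(\theta)\,d\theta-\Jone=\int\Big(\int e_{r_z}\pi_M\Big)\mu(dz)\le CM^{-1/2}.
\end{equation}
The multivariate van Trees inequality \cite{GL} bounds the Bayes quadratic risk of an experiment with information $\mathcal I^{(n)}_\theta$ from below by
\[
d^2\Big/\Big(\int\tr\mathcal I^{(n)}_\theta\,\pi_M(\theta)\,d\theta+\int|\nabla\pi_M|^2/\pi_M\Big).
\]
We apply it conditionally on the public randomness. The likelihood is then smooth and positive, and $\mathcal I^{(n)}_\theta=\sum_i\mathcal I_\theta(Q_i)$. Therefore $\liminf_nn\mathcal R_{n,M}\ge d^2/(\Jone+CM^{-1/2})$.

\medskip\noindent\textbf{Upper bound.} Consider the protocol of Section~\ref{ss:impl}. Averaging over signed permutations makes the information matrix of $(O_i,Z_i)$ equal to $(J(r)/d)I_d$. The score and its derivatives in $\theta$ are bounded, so
\[
\E_\theta t_{\theta'}=\frac{J(r)}d(\theta-\theta')+O(|\theta-\theta'|^2),\qquad
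\E_\theta|t_{\theta'}|^2=J(r)+O(|\theta-\theta'|).
\]
Given $\widetilde\theta$, the estimator \eqref{e:onestep} thus has bias $O(|\widetilde\theta-\theta|^2)$ and total variance at most
\[
\big(d^2/J(r)+O(|\widetilde\theta-\theta|)\big)/(n-n_1).
\]
By \eqref{e:pilot}, $\limsup_nn\mathcal R_{n,M}\le d^2/J(r)$ for every $M$. It remains to optimize over $r$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:gap}}\label{ss:p2}

\begin{proof}
Let $r$ be periodic with $J(r)\ge\Jone/2$. We improve $Q_r$ at $\theta=0$ by an amount that does not depend on $r$. The score is $t(z)=\E[X\mid Z=z]=\nabla\log u(-z)$. Put
\[
a(x)=\E[t(Z)\mid X=x]=\frac{\av{r\,\nabla\log u(\cdot-x)}}{\av r},\qquad b(x)=\E[|t(Z)|^2\mid X=x].
\]
Both functions are continuous, periodic and bounded by $C$. Since $J(r)=\E[X\cdot a(X)]$, there is $x'$ with $|a(x')|\ge\Jone/(2\sqrt d)$. Since $0\le\log u\le\alpha$, the average of $a$ over any cube of side $\ell$ has norm at most $C/\ell$.

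Let $K$ be the cube of side $\ell\ge1$ centered at $A\,a(x')/|a(x')|$, and set
\[
S(x)=2x\cdot(a(x')-a(x))-b(x')+b(x).
\]
The average of $S$ over $K$ is at least $A\Jone/\sqrt d-CA/\ell-C\ell$. Choose $\ell$ and then $A$, depending only on $d$ and $\alpha$, so that this exceeds $1$.

Let $Q'$ replace the input $x$ by $x'$ when $S(x)>0$, and then apply $Q_r$. This mechanism is $\alpha$-private, and its output $Z'$ satisfies
\[
\Jmax\ge\E\big|\E[X\mid Z']\big|^2\ge\E\big[2X\cdot t(Z')-|t(Z')|^2\big]
=J(r)+\int S_+\varphi\ge J(r)+\varphi(A+\ell\sqrt d).
\]
Taking the supremum over $r$ concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:high}}

Let $\tau=\tanh(\alpha/2)$ and write $r=\frac{e^\alpha+1}{2}(1+\tau\sigma)$. Here $\sigma$ belongs to the unit ball $\Sigma$ of $L^\infty(\R)$, which is compact and metrizable in the weak-$\star$ topology. The map $T$ becomes $\sigma\mapsto-\sigma$. With $w=\varphi*\sigma$, set
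\[
j_\tau=\sup_{\sigma\text{ periodic}}\frac{\av{w'^2/(1+\tau w)}}{\av{1+\tau w}},\qquad
e[\sigma]=\frac{w'^2}{1+\tau w}-j_\tau(1+\tau w).
\]
Then $\Jone=\tau^2j_\tau$, and $e_r$ is a fixed positive multiple of $e[\sigma]$. We allow $\tau\in[0,1/2]$. On this range $j_\tau$ is continuous, and \eqref{e:local} holds for $e[\sigma]$ with a uniform constant. For now $j_0$ denotes the value at $\tau=0$; formula \eqref{e:j0} is proved in Step~3 below.

For the square wave $\sigma(x)=\sgn\sin(\omega x)$, the quantity $\av{w'^2}$ is the expression maximized in \eqref{e:j0}. Taking $\omega=1$ gives a lower bound on $j_0$. Parseval's identity and $\xi^2e^{-\xi^2}\le1/e$ give an upper bound. Thus
\begin{equation}\label{e:j0bounds}
\frac{8}{\pi^2e}\le j_0\le\frac1e .
\end{equation}

A \emph{surgery} removes the restriction of $\sigma$ to a given bounded interval and inserts a given piece with values in $[-1,1]$. The new piece may have a different length, and the right half-line is shifted by the difference $s$ of the lengths. If $\tilde\sigma$ is the result, the \emph{gain} of the surgery is
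\[
\lim_{a,b\to\infty}\Big(\int_{-a}^{b+s}e[\tilde\sigma]-\int_{-a}^be[\sigma]\Big).
\]
By \eqref{e:local}, this limit exists uniformly in $(\tau,\sigma)$, and so it is continuous in $(\tau,\sigma)$. We call $\sigma$ a \emph{ground state} if no surgery has positive gain. Translates of ground states are ground states, and the set of pairs $(\tau,\sigma)$ with $\sigma$ a ground state is closed.

\begin{lemma}\label{l:ground}
Fix $\tau\in[0,1/2]$.
\begin{enumerate}
\item Let $U\subset\Sigma$ be an open set containing all ground states. There is $\eta>0$ such that every periodic $\sigma$ satisfies $\av{e[\sigma]}\le-\eta p$, where $p$ is the fraction of points $x$ with $\sigma(x+\cdot)\notin U$.
\item Every ground state satisfies $\liminf_{b-a\to\infty}(b-a)^{-1}\int_a^be[\sigma]\ge0$.
\item Ground states exist. A periodic $\sigma$ attains $j_\tau$ if and only if it is a ground state.
\end{enumerate}
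\end{lemma}

\begin{proof}
1. By compactness of $\Sigma\setminus U$, there are $\eta'>0$ and finitely many surgeries such that each $\sigma\notin U$ gains at least $2\eta'$ from one of them. By uniform continuity, we can choose $A$ such that these surgeries act inside $(-A,A)$ and their gains change by at most $\eta'$ when $\sigma$ is altered outside $[-A,A]$.

Let $L>4A$ be a period of $\sigma$. A maximal $2A$-separated subset of $\{x\in\R/L\Z:\sigma(x+\cdot)\notin U\}$ has at least $pL/(4A)$ points. Perform the corresponding surgeries one after another in $N$ consecutive periods. Each gains at least $\eta'$. Dividing by $N$ and letting $N\to\infty$, we obtain a periodic function for which the integral of $e$ over a period is at least $L\av{e[\sigma]}+\eta'pL/(4A)$. This integral is nonpositive by the definition of $j_\tau$.

2. Given $\eta>0$, replace $\sigma$ on $[a,b]$ by an equally long piece of a periodic function with $\av e\ge-\eta$. The gain is nonpositive, so \eqref{e:local} gives $\int_a^be[\sigma]\ge-\eta(b-a)-C_\eta$.

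3. If there were no ground state, Point~1 with $U=\emptyset$ would contradict $\sup_\sigma\av{e[\sigma]}=0$. A periodic $\sigma$ attains $j_\tau$ exactly when $\av{e[\sigma]}=0$. By Point~2 this holds for periodic ground states. If a periodic $\sigma$ is not a ground state, its translates form a compact set containing no ground state. Point~1, applied to the complement of this set, gives $\av{e[\sigma]}<0$.
\end{proof}

Adding a compactly supported perturbation $s\psi$ to $\sigma$ gains $2s\int\psi W_\tau+O(s^2)$, where
\[
W_\tau=-\varphi*\Big(t'+\frac\tau2t^2\Big)-\frac\tau2j_\tau,\qquad t=\frac{w'}{1+\tau w}.
\]
Hence every ground state satisfies
\begin{equation}\label{e:EL}
\sigma=\sgn W_\tau\quad\text{almost everywhere on }\{W_\tau\ne0\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:high}]
The argument has five steps. Steps~1 and~2 bound the distances between the jumps of a ground state at $\tau=0$. Step~3 shows that these distances are all equal. Step~4 passes to small $\tau>0$, and Step~5 proves the asymmetry. We use the functions
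\[
g(x)=e^{-x^2/4},\qquad G=\varphi*\varphi=\frac{g}{2\sqrt\pi},\qquad f(x)=-g'(x)=\frac x2e^{-x^2/4}.
\]
The function $f$ is log-concave on $(0,\infty)$, decreasing on $[\sqrt2,\infty)$ and convex on $[\sqrt6,\infty)$.

\medskip\noindent\textbf{Step 1.} Let $\sigma$ be a ground state for $\tau=0$. Then $W_0=-G''*\sigma$, and the gain from adding a compactly supported $\psi$ is exactly
\begin{equation}\label{e:quad}
2\int\psi W_0+\int(\varphi'*\psi)^2 .
\end{equation}
The second term is positive for $\psi\ne0$, so $W_0\not\equiv0$. As $W_0$ is real analytic, \eqref{e:EL} shows that $\sigma$ takes the values $\pm1$ and has locally finitely many jumps. It is not constant on a half-line, because $e[\sigma]$ would tend to $-j_0$ there, contradicting Point~2 of Lemma~\ref{l:ground}. Denote the jumps by $(x_m)_{m\in\Z}$, in increasing order, and the gaps by $\gamma_m=x_{m+1}-x_m$.

Reverse the sign of $\sigma$ on one gap $I$, of length $\gamma$. By \eqref{e:quad}, the absence of gain means that
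\[
\int_I|W_0|\ge2G(0)(1-g(\gamma)).
\]
On the other hand, $W_0$ vanishes at both ends of $I$, so $\int_I|W_0|\le\|W_0''\|_\infty\gamma^3/12$. Moreover $\|W_0''\|_\infty\le G(0)\|g^{(4)}\|_1$. The extrema of $g'''(x)=(6x-x^3)g(x)/8$ lie at $x^2=6\mp2\sqrt6$, and their absolute values are less than $0.488$ and $0.133$. Hence $\|g^{(4)}\|_1\le4(0.488+0.133)<2.5$, and
\[
9.6\,(1-g(\gamma))/\gamma^3\le1 .
\]
The left side decreases in $\gamma$. It exceeds $1$ at $\gamma=1.7$, where $9.6(1-g(\gamma))>4.93$ and $\gamma^3=4.913$. Thus every gap is longer than $1.7$.

\medskip\noindent\textbf{Step 2.} We have $w'=\pm2\sum_i(-1)^i\varphi(\cdot-x_i)$. Lengthening the $m$-th gap by $s$ therefore gains
\[
8\sum_{i\le m<k}(-1)^{k-i}\big[G(x_k-x_i+s)-G(x_k-x_i)\big]-j_0s .
\]
The derivative at $s=0$ must vanish, so for all $m$,
\begin{equation}\label{e:stress}
S_m(\gamma):=\sum_{i\le m<k}(-1)^{k-i-1}f(\gamma_i+\dots+\gamma_{k-1})=\frac{\sqrt\pi}4j_0\in[0.132,\,0.164],
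\end{equation}
where the bounds come from \eqref{e:j0bounds}.

Put $a_i=x_m-x_{m-i}$ and $b_k=x_{m+1+k}-x_{m+1}$, so that $S_m=\sum_{i,k\ge0}(-1)^{i+k}f(\gamma_m+a_i+b_k)$. Grouped in blocks of four, the terms with $i,k\ge1$ are integrals of $f''$ over rectangles on which its argument exceeds $5.1$. Their sum is thus nonnegative. The terms with exactly one zero index form two alternating series with decreasing terms. Hence
\[
S_m\ge f(\gamma_m)-2f(\gamma_m+1.7).
\]
By log-concavity, $f(x+1.7)/f(x)$ decreases in $x$. It is below $0.23$ at $x=1.7$ and below $0.14$ at $x=2.2$. Also $f(2.2)>0.328$ and $f(2.6)>0.239$. Consequently
\[
S_m>0.54\times0.328>0.17\ \text{ if }\gamma_m\le2.2,\qquad
S_m>0.72\times0.239>0.17\ \text{ if }2.2\le\gamma_m\le2.6 .
\]
Both contradict \eqref{e:stress}, so $\gamma_m>2.6>\sqrt6$.

We can now group all the terms of $S_m$ in blocks of four. This writes $S_m$ as the integral of $f''(\gamma_m+a+b)\ge0$ over a subset of $[0,\infty)^2$, whence $S_m\le f(\gamma_m)$. Since $f(3.2)<0.124$, all gaps lie in $[2.6,3.2]$.

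\medskip\noindent\textbf{Step 3.} Consider $S=(S_m)_{m\in\Z}$ as a map on the box $\mathcal K=[2.5,3.3]^{\Z}$. The term $f(\gamma_m)$ of $S_m$ has derivative at most $f'(3.3)<-0.146$. For each $n\ge2$ there are $n$ further terms, each involving $n$ gaps, and $\sum_{n\ge2}n^2|f'(2.5n)|<0.045$. Therefore
\begin{equation}\label{e:inj}
\|S(\gamma)-S(\gamma')\|_\infty\ge0.1\,\|\gamma-\gamma'\|_\infty,\qquad\gamma,\gamma'\in\mathcal K.
\end{equation}
So the system \eqref{e:stress} has only one solution in $\mathcal K$. The system is invariant under shifts of the index, so this solution is a constant $D_*\in[2.6,3.2]$.

The ground states at $\tau=0$ are thus the translates of $\sgn\sin(\omega_*x)$, with $\omega_*=\pi/D_*>0.98$. Point~3 of Lemma~\ref{l:ground} now gives \eqref{e:j0} and the uniqueness of its maximizer.

\medskip\noindent\textbf{Step 4.} For this square wave,
\[
W_0(x)=\frac{4\omega_*^2}\pi\sum_{k\text{ odd}}ke^{-k^2\omega_*^2}\sin(k\omega_*x).
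\]
Since $|\sin ky|\le k|\sin y|$ and $\sum_{k\ge3}k^2e^{-(k^2-1)\omega_*^2}<1$, the zeros of $W_0$ are the points of $D_*\Z$, and they are simple.

Take $\tau_n\to0$ and arbitrary ground states $\sigma_n$ for $\tau_n$. Along a subsequence, $\sigma_n$ converges to a ground state for $\tau=0$. The associated functions $W_{\tau_n}$ then converge in $C^1$ on compact sets to a translate of $W_0$. This applies equally to all translates of $\sigma_n$. By \eqref{e:EL}, it follows that for small $\tau$ every ground state takes the values $\pm1$ and has all its gaps uniformly close to $D_*$. We index the jumps so that $\sigma=1$ on the even gaps.

For $\gamma\in\mathcal K$, let $A_k^\tau(\gamma)=\int_{x_k}^{x_{k+1}}e[\sigma]$. As in Step~2, a ground state satisfies
\begin{equation}\label{e:stresstau}
\sum_k\partial_{\gamma_m}A_k^\tau(\gamma)=0\qquad\text{for all }m.
\end{equation}
At $\tau=0$ the left side is $\frac4{\sqrt\pi}S_m(\gamma)-j_0$. In general,
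\[
A_k^\tau-A_k^0=-(j_\tau-j_0)\gamma_k-\tau\gamma_k\int_0^1\Big(\frac{ww'^2}{1+\tau w}+j_\tau w\Big)(x_k+s\gamma_k)\,ds .
\]
On the $k$-th gap, $w-(-1)^k$ and $w'$ are sums over the jumps $x_i$ of Gaussian tails or densities, evaluated at the distance to $x_i$. The variable $\gamma_m$ enters only the terms with $|i-k|\ge|m-k|$. Thus, uniformly on $\mathcal K$,
\[
\big|\partial_{\gamma_l}\partial_{\gamma_m}(A_k^\tau-A_k^0)\big|\le C\tau\,e^{-|k-m|-|k-l|}.
\]
The left side of \eqref{e:stresstau} therefore differs from $\frac4{\sqrt\pi}S$ by a map that is $C\tau$-Lipschitz for $\|\cdot\|_\infty$. By \eqref{e:inj}, for small $\tau$ the system \eqref{e:stresstau} has at most one solution in $\mathcal K$. It is invariant under $m\mapsto m+2$, so $\gamma_{m+2}=\gamma_m$ for all $m$.

The ground state is thus unique up to translation, and it is a sliding window whose two gaps tend to $D_*$ as $\tau\to0$. Together with Lemma~\ref{l:ground} and $\Jone=\tau^2j_\tau$, this proves Points~1 and~3.

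\medskip\noindent\textbf{Step 5.} Let $j(D,\beta,\tau)$ be the ratio in the definition of $j_\tau$, evaluated at the sliding window with period $2D$ and mass $(1+\beta)/2$. It is smooth near $(D_*,0,0)$, and
\[
j(D,-\beta,\tau)=j(D,\beta,-\tau),\qquad \partial_\tau j(D,\beta,0)=-\av{ww'^2}-\beta\av{w'^2}.
\]
At $(D_*,0,0)$, widening the windows about their centers gives
\[
\partial_\beta w=D_*\sum_i\varphi(x-iD_*)=1+2\sum_{k\ge1}e^{-2k^2\omega_*^2}\cos(2k\omega_*x)\in[0.7,1.3].
\]
We also have $ww''\le0$. Indeed, on each gap $|w|$ is obtained from the constant $1$ by the heat flow with zero boundary values, and this flow decreases in time by the maximum principle. Integrating by parts and using $\av{-ww''}=\av{w'^2}$, we get
\[
\partial_\beta\partial_\tau j(D_*,0,0)=\av{(w'^2+2ww'')\,\partial_\beta w}-\av{w'^2}\le(1.3-1.4-1)\av{w'^2}<0 .
\]
Since $j(D,\cdot,0)$ is even, this has two consequences near $(D_*,0,0)$ when $\tau>0$. First, $\partial_\beta j(D,0,\tau)<0$. Second, $j(D,\beta,\tau)<j(D,-\beta,\tau)$ for $\beta>0$. The maximizer therefore has $\beta<0$, that is, $c_\alpha<1/2$.

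The compact set of ground states is then disjoint from its negative, so it has an open neighborhood $U$ with $U\cap(-U)=\emptyset$. By Point~1 of Lemma~\ref{l:ground}, there is $\eta>0$ such that $\av{e_r+e_{T(r)}}\le-2\eta$ for all periodic $r$. For a symmetric mechanism, $e_{r_z}$ can be replaced in \eqref{e:avinfo} by $(e_{r_z}+e_{T(r_z)})/2$. The same periodization and tiling then bound \eqref{e:avinfo} by $-\eta e^{-\alpha}+CM^{-1/2}$. The van Trees inequality completes the proof of Point~2.
\end{proof}

\subsection{Proof of Theorem~\ref{t:low}}

Fix $b>0$. In this section, constants and $o(\cdot)$ terms depend only on $d$ and $b$, and on $\mathcal C$ when it is present. Let $\mathsf v_d$ be the volume of the unit ball, and put
\[
\lambda=\eps(\rho^2+2b),\qquad \zeta=3\sqrt\lambda,\qquad h=\rho\sqrt\eps,\qquad m_0=\mathsf v_dh^d,\qquad V=\mathsf v_d\rho^d .
\]
Any power of $\rho$ times $\zeta$ tends to zero. From \eqref{e:scales} and $d\,\mathsf v_d/2=\pi^{d/2}/\Gamma(d/2)$, one checks that
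\begin{equation}\label{e:ident}
m_0\,\eps=\frac d2\kappa V,\qquad m_0\,\varphi(\rho)=\kappa(1+o(1)).
\end{equation}
Up to a constant factor, which does not affect $J$, a profile is $r=\kappa+\sigma$ with $0\le\sigma\le1$. For periodic $\sigma$, let $u=\kappa+\varphi*\sigma$ and
\[
H(\sigma)=(d-\lambda)\av u-\av{|\nabla u|^2/u}=\av u\,\big(d-J(r)-\lambda\big).
\]
Our task is to decide for which $b$ the functional $H$ can be negative.

Let $N$ be a standard Gaussian vector and let $t=\nabla\log u$. Consider $x\mapsto x+t(x)$ as an estimator of a normal mean $y$. Its risk is
\[
R(y)=\E|N+t(y+N)|^2=d+\varphi*\big(2\operatorname{div}t+|t|^2\big)(y).
\]
Let $\tilde\sigma$ take values in $[0,1]$ and have the same periods as $\sigma$, and put $\tilde u=\kappa+\varphi*\tilde\sigma$. Integration by parts gives
\begin{equation}\label{e:bayes}
\av{(\kappa+\tilde\sigma)(R-\lambda)}=(d-\lambda)\av{\tilde u}-\av{2t\cdot\nabla\tilde u-|t|^2\tilde u}\ge H(\tilde\sigma),
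\end{equation}
with equality for $\tilde\sigma=\sigma$. With $F=\{R<\lambda\}$, it follows that
\begin{equation}\label{e:replace}
H(\ind_F)\le H(\sigma)\qquad\text{and}\qquad H(\sigma\ind_F)\le H(\sigma).
\end{equation}
The packing constraint comes from the next lemma: an estimator cannot be very accurate at two points unless they are very close or far apart.

\begin{lemma}\label{l:cluster}
Let $R$ be the quadratic risk of any estimator of a normal mean. For small $a>0$, the set $\{R<a\}$ is a union of clusters of diameter at most $3\sqrt a$, at mutual distances at least $(1-o(1))\sqrt{8\log(1/a)}$ as $a\to0$.
\end{lemma}

\begin{proof}
Let $y,y'$ belong to this set, and let $s=|y-y'|$. Every point $p$ satisfies $|p-y|^2+|p-y'|^2\ge s^2/2$. Hence
\[
2a>R(y)+R(y')\ge\frac{s^2}2\int\min\big(\varphi(x-y),\varphi(x-y')\big)\,dx=s^2\,\Phi(-s/2).
\]
If $s\le1$, this gives $s\le3\sqrt a$. If $s>1$, it gives $\Phi(-s/2)<2a$, which is the stated lower bound on $s$. Being within distance $3\sqrt a$ is thus an equivalence relation, and the clusters are its classes.
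\end{proof}

For $a=\lambda$, the clusters have diameter at most $\zeta$ and mutual distances at least $(2-o(1))\rho$. We next compute the contribution of one cluster. For a bounded set $A$, put $v_A=\varphi*\ind_A$ and
\[
E(A)=(d-\lambda)|A|-\int\frac{|\nabla v_A|^2}{\kappa+v_A}.
\]

\begin{lemma}\label{l:one}
Uniformly over measurable sets $A$ of diameter at most $\zeta$, we have $E(A)\ge-d\kappa V(b+o(1))$. Equality holds for the ball of radius $h$.
\end{lemma}

\begin{proof}
We may assume that $0\in A$ and $m:=|A|>0$. Write $m=m_0z^d$, so that $z\le\zeta/h\le4$. Let $Y$ be uniform on $A$, let $X=Y+N$, and write $v=v_A$. Then $\nabla\log v(x)=\E[Y\mid X=x]-x$. By Pythagoras' theorem, $\int|\nabla v|^2/v=m(d-\E|Y-\E[Y\mid X]|^2)$. Therefore
\begin{equation}\label{e:E}
E(A)=m\,\E\big|Y-\E[Y\mid X]\big|^2+\kappa\int\frac{v}{\kappa+v}|\nabla\log v|^2-\lambda m .
\end{equation}

The Jacobian of $x\mapsto\E[Y\mid X=x]$ is the conditional covariance of $Y$, whose norm is at most $\zeta^2$. So the first term of \eqref{e:E} is $m(\E|Y-\E Y|^2+O(\zeta^4))$, and $m\zeta^4=o(\kappa V)$. Balls minimize the moment of inertia at a given volume, so $\E|Y-\E Y|^2\ge\frac d{d+2}h^2z^2$, with equality for balls.

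For the integral in \eqref{e:E}, we use
\[
m\varphi(|x|+\zeta)\le v(x)\le m\varphi\big((|x|-\zeta)_+\big),\qquad (|x|-\zeta)_+\le|\nabla\log v(x)|\le|x|+\zeta .
\]
Let $\Psi_-(m)$ and $\Psi_+(m)$ be the resulting lower and upper bounds on the integral.

Suppose first that $z\ge z_1:=(d+2)^{-1/d}$. Define $\rho_m$ by $m\varphi(\rho_m)=\kappa$. By \eqref{e:ident}, $\rho_m^2=\rho^2+2d\log z+o(1)$. If $\xi$ is a standard logistic variable, then
\[
\frac{m\varphi(s)}{\kappa+m\varphi(s)}=\mathbb P\big(s^2\le\rho_m^2+2\xi\big).
\]
Fubini's theorem, a second-order expansion and $\E\xi=0$ give
\[
\Psi_\pm(m)=\frac{d\,\mathsf v_d}{d+2}\,\E\big(\rho_m^2+2\xi\big)_+^{(d+2)/2}+O(\zeta\rho^{d+1})
=dV\Big(\frac{\rho^2}{d+2}+d\log z+o(1)\Big).
\]
We insert these estimates in \eqref{e:E} and use \eqref{e:ident}. Uniformly in $z\in[z_1,4]$,
\[
\frac{E(A)}{d\kappa V}\ge\rho^2q(z)+d\log z-bz^d+o(1),\qquad
q(z)=\frac{d\,z^{d+2}}{2(d+2)}-\frac{z^d}2+\frac1{d+2},
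\]
with equality for balls. Here $q(1)=0$ and $q'(z)=\frac d2z^{d-1}(z^2-1)$, so $q>0$ away from $z=1$. As $\rho\to\infty$, the minimum of the right side is $-b+o(1)$, which is also its value at $z=1$.

Suppose now that $z<z_1$. At $z=z_1$, the ratio $\kappa\Psi_-(m)/(\lambda m)$ tends to $2$. The function $\Psi_-$ is concave and vanishes at zero, so this ratio exceeds $1$ for all smaller $m$. By \eqref{e:E}, $E(A)\ge0$.
\end{proof}

The last lemma shows that clusters cannot gain information by interacting.

\begin{lemma}\label{l:many}
Let $F$ be a periodic union of clusters of diameter at most $\zeta$, at mutual distances at least $1.9\rho$, with $\nu$ clusters per unit volume. Then
\begin{equation}\label{e:many}
H(\ind_F)\ge d\kappa\big(1-b\,\nu V+o(1)\big).
\end{equation}
Equality holds if the clusters are balls of radius $h$ whose centers are at least $2\rho+2$ apart.
\end{lemma}

\begin{proof}
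Denote the clusters by $A_i$ and put $v_i=v_{A_i}$, so that $u=\kappa+\sum_iv_i$. The separation implies $\nu V\le C$. Fix $x$, and call a cluster \emph{near} if it is within distance $1.2\rho$ of $x$. Let $p_{\rm near}$ and $p_{\rm far}$ be the sums of $\nabla v_i(x)$ over the near clusters and over the others. By the separation and \eqref{e:ident},
\[
|p_{\rm far}|\le C\rho\,m_0\varphi(1.2\rho)\le\kappa e^{-\rho^2/5},\qquad |p_{\rm near}|\le1.3\rho\,u(x).
\]
If $y$ and $y'$ lie in two different near clusters, then $(y-x)\cdot(y'-x)<0$, because $2\times1.3^2<1.9^2$. Since $\nabla v_i(x)=\int_{A_i}(y-x)\varphi(y-x)\,dy$, the gradients of different near clusters have nonpositive scalar products. Hence, uniformly in $x$,
\[
\frac{|\nabla u|^2}{u}=\frac{|p_{\rm near}|^2}{u}+o(\kappa)\le\sum_i\frac{|\nabla v_i|^2}{\kappa+v_i}+o(\kappa).
\]
Taking mean values gives $H(\ind_F)\ge(d-\lambda)\kappa+\nu\inf_iE(A_i)-o(\kappa)$. Lemma~\ref{l:one} yields \eqref{e:many}.

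For the equality case, let $K_i$ be the ball of radius $\rho+1$ with the same center as $A_i$. These balls have disjoint interiors. By \eqref{e:ident}, the function $\sum_{k\ne i}v_k$ and its gradient are $O(\kappa e^{-\rho/2})$ on $K_i$. Put $t_i=\nabla v_i/(\kappa+v_i)$, so that $|t_i|\le2\rho$ on $K_i$. On this ball,
\[
\frac{|\nabla u|^2}u\ge2t_i\cdot\nabla u-|t_i|^2u=\frac{|\nabla v_i|^2}{\kappa+v_i}+o(\kappa).
\]
Again by \eqref{e:ident}, the integral of $|\nabla v_i|^2/\kappa$ outside $K_i$ is $o(\kappa)$. Thus $H(\ind_F)\le(d-\lambda)\kappa+\nu E(A_i)+o(\kappa)$, and the equality case of Lemma~\ref{l:one} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
We begin with Point~2. For the stated sliding ball, $\nu V\to\Delta(\mathcal C)$, so Lemma~\ref{l:many} gives $H=d\kappa(1-b\Delta(\mathcal C)+o(1))$. For large $\alpha$, the quantity $d-J(r)-\eps(\rho^2+2b)$ is therefore positive if $b<1/\Delta(\mathcal C)$ and negative if $b>1/\Delta(\mathcal C)$. This is \eqref{e:lowC}.

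We turn to Point~1. Choosing $\Delta(\mathcal C)$ arbitrarily close to $\Delta_d$ in Point~2 gives the upper bound on $d-\Jone$. For the lower bound, let $b<1/\Delta_d$ and let $\sigma$ be any periodic function with values in $[0,1]$. By Lemma~\ref{l:cluster}, the clusters of $F=\{R<\lambda\}$ are at least $(2-o(1))\rho$ apart. Picking one point in each, periodically, gives the centers of a sphere packing. Hence $\nu V\le\Delta_d+o(1)$. By \eqref{e:replace} and \eqref{e:many},
\[
H(\sigma)\ge H(\ind_F)\ge d\kappa\big(1-b\Delta_d+o(1)\big)>0
\]
for large $\alpha$, uniformly in $\sigma$. Thus $d-\Jone\ge\eps(\rho^2+2b)$, which proves \eqref{e:low}.

For Point~3, let $b<1/\Delta(\mathcal C)$. Suppose that $H(\sigma)<0$ for a sliding ball of some radius $h'$ on some dilate of the lattice $\mathcal C$. We derive a contradiction for large $\alpha$.

By Lemma~\ref{l:cluster} with $a=\sqrt\lambda$, the set $\{R<\sqrt\lambda\}$ fills at most half of any ball of radius at least $1$. If $h'\ge1$, it follows that $\av{(\kappa+\sigma)R}\ge\frac12\sqrt\lambda\av{\kappa+\sigma}$, and \eqref{e:bayes} gives $H(\sigma)>0$. So $h'<1$, and each ball meets at most one cluster of $F=\{R<\lambda\}$.

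The set $F$ is nonempty, since $H(\sigma)<0$. Every nonzero vector of the dilated lattice maps a cluster onto a different cluster, so its length is at least $(2-o(1))\rho$. The set with indicator $\sigma\ind_F$ has at most one cluster per lattice point, and hence $\nu V\le\Delta(\mathcal C)+o(1)$. Lemma~\ref{l:many} gives $H(\sigma\ind_F)>0$, contradicting \eqref{e:replace}. Together with Point~2, this proves Point~3.
\end{proof}

\end{document}
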